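# Gerrymandering With and Without Enclaves: Tight Approximation Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In gerrymandering over graphs, a vertex-weighted graph is divided into $k$ connected districts, of unrestricted size, so that a chosen candidate wins as many as possible. Dippel, Dupré la Tour, Niu, Roy and Vetta proved that this problem is inapproximable in planar graphs with many candidates. Their instances are full of *enclaves*: regions that can be reached only through a single county. We ask how much of the hardness is caused by enclaves.

For planar graphs, the answer is everything except a factor of four. Every 2-connected planar instance admits a 4-approximation, whatever the weights and the number of candidates, and for weighted instances no smaller factor is possible unless P = NP. The constant is that of the Four Color Theorem. In every proper minor-closed class that contains the triangle and is closed under gluing along an edge, the approximation threshold for weighted 2-connected instances is the reciprocal of the independence ratio of the class.

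For general connected graphs with two candidates, enclaves do not change the exponent of approximability. We give an $O(n^{1/3})$-approximation for arbitrary weights, so the $n^{1/3-\epsilon}$ lower bound of Dippel et al. is tight. For $\kappa$-connected graphs with fixed $\kappa\ge2$ and any number $c\ge2$ of candidates, the optimal exponent is $1/(\kappa+1)$.

## 1 Introduction

A party that controls the drawing of electoral districts can often raise its number of seats without gaining a vote. Cohen-Zemach, Lewenberg and Rosenschein [4] modeled this as a graph problem. The vertices are counties, the edges are common borders, and each district must be connected. Since maps give planar graphs, Dippel et al. [6] studied how well the best districting of a planar graph can be approximated. They proved that with many candidates it is NP-hard to win even one district. With $c$ candidates and unit weights, they obtained an $O(c)$-approximation when the optimum is large.

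Their hard instances are planar, but they do not resemble maps. Most of the vertices lie in trees that hang from the rest of the graph. A district that takes the root of such a tree must also take nearly all the voters in it, and this forcing drives the reduction. Geographically, the hanging trees are enclaves, and a real county has few enclaves or none. So is gerrymandering hard to approximate because of the layout of the map, or only because of its enclaves? We answer this question for planar graphs and for general graphs.

### 1.1 The Gerrymandering Model

An instance consists of a connected graph $G=(V,E)$ on $n\ge2$ vertices and an integer $1\le k\le n$. Each vertex has a positive integer weight and one of $c$ colors, representing the candidates. The gerrymanderer is *blue*, and $B$ is the set of blue vertices. The instance is *unweighted* if all weights equal one.

A *district* is a nonempty connected set of vertices. It is *winning* if its blue weight strictly exceeds its weight in each other color. A *$(k,w)$-partition* divides $V$ into $k$ districts, at least $w$ of them winning. The largest feasible $w$ is $w_{OPT}$. There are no bounds on district sizes. Clearly
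$$w_{OPT}\le\min\{k,|B|\}.\tag{1}$$

We write $\operatorname{comp}(H)$ for the number of components of a graph $H$, and $\alpha(H)$ for its independence number. Let
$$s(G)=\max_{v\in V}\operatorname{comp}(G-v).$$
Thus each county cuts off at most $s(G)-1$ *enclaves* from the rest of the map. For $n\ge3$, the maps without enclaves are the 2-connected graphs.

The *approximation threshold* of a family of instances is the infimum of the numbers $\beta$ for which a polynomial time algorithm always wins $w_{OPT}/\beta-O(1)$ districts. Because of the additive term, a lower bound on the threshold cannot rest on instances with a tiny optimum. All statements about thresholds assume P ≠ NP.

It always suffices to use *at most* $k$ districts.

**Lemma 1.1.** *A partition into at most $k$ districts can be refined in linear time into exactly $k$ districts, without decreasing the number of winning districts.*

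*Proof.* Keep a spanning tree of each district. While there are fewer than $k$ districts, split off a leaf $v$ from a district $D$ with at least two vertices. If $v$ is blue, then $\{v\}$ wins. If $v$ is not blue and $D$ was winning, then $D\setminus\{v\}$ wins. ∎

### 1.2 Our Contribution

**Maps without enclaves.** In Section 2 we give an $O(n^2)$ time 4-approximation for 2-connected planar graphs (Corollary 2.2). It allows arbitrary weights and any number of candidates, and it does not need the optimum to be large. In Section 3 we prove that the factor 4 is optimal, even with polynomially bounded weights (Theorem 3.1). So the threshold is exactly 4.

The threshold remains 4 if each county may have two enclaves. For planar graphs with $s(G)\le s$, where $s\ge4$, it lies between $s$ and $s+1$ (Corollary 3.6). Hence it grows linearly with the number of enclaves per county. We also obtain the factor $5/2+\epsilon$ for unweighted 2-connected planar graphs, and the factor 2 for weighted 3-connected planar graphs.

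**Other graph classes.** Call a class $\mathcal G$ *gluable* if it is a proper minor-closed class, contains the triangle, and is closed under identifying an edge of one member with an edge of another. Let
$$\rho(\mathcal G)=\sup_{H\in\mathcal G}\frac{|V(H)|}{\alpha(H)}.$$
With weights in binary and any number of candidates, the 2-connected members of a gluable class have threshold exactly $\rho(\mathcal G)$ (Theorem 3.2). For example, 2-connected graphs of treewidth at most $\tau$, where $\tau\ge2$, have threshold $\tau+1$.

**General graphs.** Dippel et al. proved that two-candidate gerrymandering is NP-hard to approximate within $n^{1/3-\epsilon}$. The exponent comes from the cubic size of their reduction, so one might expect a more economical reduction to raise it. In Section 4 we show that this is impossible unless P = NP. For two candidates and arbitrary weights, we achieve the ratio
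$$O\big(\min\{k,\sqrt{n/k}\}\big)=O(n^{1/3})$$
in every connected graph (Theorem 4.1). In $\kappa$-connected graphs with $\kappa\ge2$, we achieve $O(\min\{k,(n/k)^{1/\kappa}\})$ for any number of candidates (Theorem 4.2). Both bounds are optimal up to a factor $n^\epsilon$ when $k=\Theta(n^\gamma)$, for each rational $0<\gamma<1$ (Theorem 4.3).

### 1.3 Background and Related Work

Most work following [4] concerns exact algorithms. Ito et al. [11] proved NP-hardness on $K_{2,n}$ with two candidates and two districts. Bentert et al. [1] and Gupta et al. [10] studied paths and trees. In particular, weighted trees are tractable for two candidates and weakly NP-hard for three [1]. Dharangutte et al. [5] and Chen et al. [2] give approximation algorithms for a different problem, in which compact districts are packed so as to cover the most weight.

The closest work is [6]. Its best guarantee is $\lfloor w_{OPT}/((1+\epsilon)(2c+2))\rfloor$ winning districts, for unweighted planar graphs. It also gives a PTAS for maximizing the number of *singleton* winning districts in a planar graph [6, Theorem 5.1]. We know of no earlier nontrivial approximation algorithm for general graphs.

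We borrow several ideas. From [6] we take the use of singleton districts, their selection by coloring an auxiliary planar graph, and the use of private colors in reductions. Theorem 4.3 extends the independent set reduction of that paper. The idea of making two districts share a load exactly comes from [11]. The inequality $\operatorname{comp}(H-S)\le\alpha(H)$, which underlies our exchange step, is familiar from the study of toughness [3].

## 2 A Factor Four Approximation for Planar Graphs

**Theorem 2.1.** *Let $G$ be a connected planar graph with arbitrary weights and colors, and let $s=s(G)$. In time $O(n^2)$ one can compute a $(k,t)$-partition with*
$$t=\min\left\{\left\lceil\frac{|B|}4\right\rceil,\left\lfloor\frac k{s+1}\right\rfloor\right\}.$$

**Corollary 2.2.** *Gerrymandering in 2-connected planar graphs has a 4-approximation algorithm.*

*Proof.* If $k=1$ there is only one partition. Otherwise $s=1$ and $\lfloor k/2\rfloor\ge k/3$. So $t\ge w_{OPT}/4$ by (1). ∎

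The algorithm has three phases. It first contracts $G$ to a graph $H$ on the blue vertices. It then finds a large independent set of $H$. Finally, it exchanges this set for one whose removal leaves few components. The vertices of the final set become singleton districts.

We may assume $t\ge1$. If $|B|=1$, then isolating the blue vertex uses at most $s+1\le k$ districts. So we also assume $|B|\ge2$.

**Phase I: Contraction.** For each component $K$ of $G-B$, choose a blue neighbor $v_K$ and contract $K$ into it. The result is a connected minor $H$ of $G$ with vertex set $B$.

**Lemma 2.3.** *If $S$ is independent in $H$, then*
$$\operatorname{comp}(G-S)\le\operatorname{comp}(H-S)+(s-1)|S|.$$

*Proof.* The ends of an edge of $H$ are joined in $G$ by a path with no blue interior vertex. Hence at most $\operatorname{comp}(H-S)$ components of $G-S$ contain a blue vertex.

Every other component of $G-S$ is a component $K$ of $G-B$ whose neighbors all lie in $S$. In $H$, the vertex $v_K$ is adjacent to every other neighbor of $K$. Since $S$ is independent, $v_K$ is the only neighbor of $K$. So $K$ is a component of $G-v_K$ with no blue vertex. Each $v\in S$ has at most $s-1$ such components, because some component of $G-v$ contains a blue vertex. ∎

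**Phase II: 4-Coloring.** The graph $H$ is planar, so it can be 4-colored in time $O(n^2)$ [12]. A largest color class $I$ has at least $\lceil|B|/4\rceil\ge t$ vertices.

**Phase III: Exchange.** Removing $I$ may break $H$ into many components. In that case, the components themselves supply a larger independent set.

> **Algorithm 1: Exchange**
>
> 1. Set $S=I$.
> 2. While $\operatorname{comp}(H-S)>|S|$, replace $S$ by a set with one vertex from each component of $H-S$.
> 3. While $|S|>t$, remove a vertex from $S$. If possible, choose one adjacent to at least two components of $H-S$.

**Lemma 2.4.** *Let $H$ be any connected graph, let $I$ be independent, and let $1\le t\le|I|$. Algorithm 1 returns an independent set $S$ with $|S|=t$ and $\operatorname{comp}(H-S)\le t$.*

*Proof.* Each round of Step 2 produces a strictly larger independent set. So that step ends, and then $|S|\ge t$ and $\operatorname{comp}(H-S)\le|S|$.

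We show that Step 3 preserves the last inequality. At the start of a round $|S|\ge2$. Every vertex of $S$ has a neighbor, and all its neighbors lie outside $S$. If $H-S$ is connected, it therefore stays connected. Otherwise, as $H$ is connected, some vertex of $S$ is adjacent to two components of $H-S$. Removing this vertex from $S$ lowers the number of components by at least one. ∎

*Proof of Theorem 2.1.* Take the vertices of $S$ and the components of $G-S$ as districts. By Lemmas 2.3 and 2.4, there are at most
$$t+t+(s-1)t=(s+1)t\le k$$
of them, and at least $t$ are winning. Now apply Lemma 1.1. Algorithm 1 has $O(n)$ rounds, each taking time $O(n)$. ∎

Apart from the running time, planarity was used only in Phase II. This gives the first of three extensions.

**Theorem 2.5.** *For any number of candidates and each fixed $\epsilon>0$, the following approximation ratios are achievable in polynomial time:*

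1. *$\rho(\mathcal G)+\epsilon$, for weighted 2-connected graphs in a fixed gluable class $\mathcal G$;*
2. *$5/2+\epsilon$, for unweighted 2-connected planar graphs;*
3. *$2$, for weighted 3-connected planar graphs.*

*Proof.* Assume $k\ge2$ and $B\neq\emptyset$. Isolating any blue vertex then wins one district.

(1) The graph $H$ lies in $\mathcal G$. Maximum independent set has a PTAS in every proper minor-closed class [9]. So in Phase II we can find $I$ with $|I|\ge|B|/(\rho(\mathcal G)+\epsilon)$. We then win $\min\{|I|,\lfloor k/2\rfloor\}$ districts. This suffices by (1), since the triangle gives $\rho(\mathcal G)\ge3$.

(2) Run the algorithm of Theorem 2.1 and the singleton PTAS of [6], and keep the better result. Suppose an optimal partition has $x$ singleton winning districts. If $x\ge\frac25w_{OPT}$, the PTAS suffices.

Otherwise, note that each of the other winning districts has at least two blue vertices. Hence $|B|\ge2w_{OPT}-x>\frac85w_{OPT}$. Also $\lfloor k/2\rfloor\ge\frac25w_{OPT}$, unless $k=w_{OPT}=3$. So outside this case Theorem 2.1 gives $\frac25w_{OPT}$ wins. If $k=w_{OPT}=3$, then blue leads every other color by at least three votes overall. The algorithm isolates one blue vertex $v$, and both $\{v\}$ and $V\setminus\{v\}$ win.

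(3) Choose $U\subseteq B$ with $|U|=\min\{k,|B|\}$. If $|U|\le2$, one win suffices. Otherwise, by 3-connectivity, each component of $G-U$ has at least three neighbors in $U$. Contract the component to a vertex and keep its edges to three of these neighbors. Then replace that vertex by a triangle on them, as in the cut-and-connect step of [6].

The resulting graph on $U$ is planar. Four-color it, and let $S$ be the union of the two largest color classes. Then $|S|\ge|U|/2$, and $S$ contains no triangle. So every component of $G-U$ has a neighbor in $U\setminus S$. It follows that $|S|+\operatorname{comp}(G-S)\le|U|\le k$. ∎

## 3 On the Hardness of Gerrymandering with Few Enclaves

The algorithm of Theorem 2.1 never reads the weights and relies only on singleton districts. Nevertheless, on maps without enclaves its guarantee cannot be improved.

### 3.1 Lower Bounds for 2-Connected Graphs

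**Theorem 3.1.** *Consider 2-connected planar graphs with polynomially bounded weights and $k=4q+1$.*

1. *For each $q\ge1$, it is NP-hard to distinguish $w_{OPT}\ge4q$ from $w_{OPT}\le q$, with $O(q)$ candidates.*
2. *For each $q\ge1$ and $0<\epsilon<1$, it is NP-hard to distinguish $w_{OPT}\ge4q$ from $w_{OPT}\le(1+\epsilon)q$, with $O(1/\epsilon)$ candidates.*

**Theorem 3.2.** *Let $\mathcal G$ be gluable. With weights in binary and any number of candidates, gerrymandering on the 2-connected graphs in $\mathcal G$ has approximation threshold $\rho(\mathcal G)$.*

Both lower bounds come from one construction. A *gadget* is a graph $Q$ with two nonadjacent *poles* $x,y$ such that $Q+xy$ is 2-connected. The poles carry no weight. The other vertices have positive integer weights with an even total $2W$. The gadget is *splittable* if $V(Q)$ can be divided into two connected sets of weight $W$, one containing $x$ and the other containing $y$.

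**Lemma 3.3.** *It is NP-hard to decide whether a gadget is splittable, in each of these cases:*

1. *$Q=K_{2,m}$, the poles form the side of size two, and the weights are in binary;*
2. *$Q+xy$ is planar and the weights are polynomially bounded.*

The first case is the Partition problem. The second is proved in Appendix A.

We will place gadgets along the edges of a blue graph $H$, so that two neighboring winning districts must split a gadget between them. The difficulty is that a district with several blue vertices could absorb a whole gadget. To prevent this, we create a separate color for every possible pair of neighboring districts. Extra vertices of that color, called *ballast*, use up the added capacity of the pair.

**Lemma 3.4.** *Fix a 2-connected graph $H$ on $h$ vertices and integers $q,L\ge1$. From a gadget $Q$, one can construct in polynomial time an instance with $k=qh+1$ and at most $3^hL+2$ candidates such that:*

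1. *its graph is obtained from triangles, 4-cycles, and copies of $H$ and $Q+xy$ by gluing along edges;*
2. *if $Q$ is splittable, then $w_{OPT}\ge qh$;*
3. *if $Q$ is not splittable, then $w_{OPT}\le q\,\alpha(H)+h\lfloor k/L\rfloor$.*

*Its weights are polynomially bounded if those of $Q$ are.*

*Proof.* Scale the weights of $Q$ so that they, and $W$, are multiples of $h$.

A *conflict* is an ordered pair $(X,Y)$ of disjoint connected vertex sets of $H$ that are joined by an edge. There are at most $3^h$ conflicts. For each one, fix an edge $xy$ with $x\in X$ and $y\in Y$. Also fix spanning trees of $H[X]$ and $H[Y]$, rooted at $x$ and $y$. Introduce the colors $(X,Y,i)$ for $1\le i\le L$.

A *cluster* consists of the following:

- A copy of $H$ whose vertices are blue, each of weight $W+1$.
- For each color $(X,Y,i)$, a copy of $Q$ whose poles are identified with the vertices $x,y$ chosen for $(X,Y)$. Its other vertices have color $(X,Y,i)$.
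- For each color $(X,Y,i)$ and each $v\in(X\cup Y)\setminus\{x,y\}$, a *ballast vertex of $v$*. It has color $(X,Y,i)$ and weight $W$. It is adjacent to $v$ and to the parent of $v$ in the chosen tree.

Take $q$ disjoint clusters, all using the same colors. Add two adjacent red vertices $z_1,z_2$, each of weight $qh(W+1)$. In each cluster, pick an edge of $H$ and join one of its ends to $z_1$ and the other to $z_2$. Property (1) is immediate.

Suppose $Q$ is splittable. Give each blue vertex its own ballast vertices, together with its half of each gadget of which it is a pole. In each non-blue color it receives weight at most $W$. This yields $qh$ winning districts, and $\{z_1,z_2\}$ is the last district. So (2) holds.

Now suppose $Q$ is not splittable, and take any partition into $k$ districts. No winning district contains $z_1$ or $z_2$, so each lies within a cluster. Its blue vertices form a connected set of $H$, because every gadget and ballast vertex is attached to the two ends of an edge of $H$.

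Call a cluster *crowded* if it contains more than $\alpha(H)$ winning districts. A crowded cluster has two winning districts $D,D'$ whose blue sets $X,Y$ form a conflict. Fix $i$, and let $Z$ be the set of vertices of color $(X,Y,i)$ in this cluster. We claim that some district is contained in $Z$.

Assume not. All outside neighbors of $Z$ lie in $X\cup Y$, so $Z\subseteq D\cup D'$. The ballast vertices in $Z$ that are attached to $X$ have both neighbors in $D$, so they belong to $D$. Their total weight is $(|X|-1)W$. Since $D$ wins, its share of the gadget of color $(X,Y,i)$ weighs less than
$$|X|(W+1)-(|X|-1)W=W+|X|\le W+h.$$
This share is a multiple of $h$, so it is at most $W$. The same holds for $D'$. Hence both shares are exactly $W$. Each share is connected together with its pole, since a path can leave the gadget only through a pole. Thus $Q$ is splittable, a contradiction.

The claim holds for every $i$, so a crowded cluster contains at least $L$ districts. There are therefore at most $\lfloor k/L\rfloor$ crowded clusters. Each has at most $h$ winning districts, which proves (3). ∎

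*Proof of Theorem 3.1.* Apply Lemma 3.4 with $H=K_4$ to the gadgets of Lemma 3.3(2). Gluing along an edge preserves planarity and 2-connectivity. For the first statement take $L=k+1$. For the second take $L=\lceil20/\epsilon\rceil$, so that $4k/L\le\epsilon q$. ∎

*Proof of Theorem 3.2.* The upper bound is Theorem 2.5(1). For the lower bound, fix $\epsilon>0$. Choose $H\in\mathcal G$ on $h$ vertices with
$$h/\alpha(H)\ge\max\{3,\rho(\mathcal G)-\epsilon\}.$$
By passing to a component, we may assume $H$ is connected. Add edges until $H$ is edge-maximal in $\mathcal G$. This does not increase $\alpha(H)$.

Now $H$ is 2-connected. Otherwise $H=H_1\cup H_2$, where $H_1$ and $H_2$ share only a cut vertex $v$. Take neighbors $a\in V(H_1)$ and $b\in V(H_2)$ of $v$. Gluing $H_1$ and $H_2$ to the triangle $vab$ shows that $H+ab\in\mathcal G$, contradicting maximality.

The class contains $K_{2,m}+xy$, which is a union of triangles glued along $xy$. Hence it also contains the 4-cycle. So Lemmas 3.3(1) and 3.4 produce 2-connected instances in $\mathcal G$. On these it is NP-hard to distinguish
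$$w_{OPT}\ge qh\qquad\text{from}\qquad w_{OPT}\le q\Big(\alpha(H)+\frac{h(h+1)}L\Big).$$
For large $L$ the ratio approaches $h/\alpha(H)$. Taking $q$ large overcomes any additive constant. ∎

### 3.2 Lower Bounds for Maps with Enclaves

The dependence on $s$ in Theorem 2.1 is also necessary. The next theorem is proved in Appendix A.

**Theorem 3.5.** *Fix $s\ge2$ and $k\ge3$. For planar graphs with $s(G)\le s$, polynomially bounded weights and an unbounded number of candidates, it is NP-hard to distinguish $w_{OPT}\ge k-1$ from $w_{OPT}\le k/s$.*

Together, (1) and Theorems 2.1, 3.1 and 3.5 give the following.

**Corollary 3.6.** *For weighted planar graphs with $s(G)\le s$ and any number of candidates, the approximation threshold is $4$ if $s\in\{1,2,3\}$. It lies in $[s,s+1]$ if $s\ge4$.*

## 4 A Tight Approximation for General Graphs

We now drop planarity. The first two theorems give the algorithms, and the third shows that their exponents are optimal.

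**Theorem 4.1.** *For two candidates and arbitrary weights, gerrymandering in connected graphs can be approximated in polynomial time within*
$$O\big(\min\{k,\sqrt{n/k}\}\big)=O(n^{1/3}).$$

**Theorem 4.2.** *Let $\kappa\ge2$. For any number of candidates and arbitrary weights, gerrymandering in $\kappa$-connected graphs can be approximated in polynomial time within*
$$O\big(\min\{k,(n/k)^{1/\kappa}\}\big)=O(n^{1/(\kappa+1)}).$$

**Theorem 4.3.** *Fix $\kappa\ge2$ and a rational $0<\gamma<1$, and let $\theta=\min\{\gamma,(1-\gamma)/\kappa\}$. For each $0<\epsilon<\theta$, it is NP-hard to approximate gerrymandering within $n^{\theta-\epsilon}$. This holds for unweighted $\kappa$-connected graphs with two candidates and $k=\Theta(n^\gamma)$.*

The case $\kappa=2$ of Theorem 4.3 matches Theorem 4.1. So, with two candidates, the optimal exponent is the same with or without enclaves. We prove Theorem 4.3 in Appendix B.

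Both algorithms use a standard averaging argument.

**Lemma 4.4.** *Take a list of $m$ subsets of a $t$-element set, each of size $\kappa$, and an integer $0\le j\le t$. In polynomial time one can find $j$ elements that together contain at most $m(j/t)^\kappa$ members of the list.*

*Proof.* Repeatedly delete an element that lies in the most surviving sets. When $i$ elements remain, the fraction of sets that survive the next deletion is at most $\max\{0,1-\kappa/i\}\le(1-1/i)^\kappa$. Multiply these bounds for $i=t,\dots,j+1$. ∎

### 4.1 Graphs without Enclaves

*Proof of Theorem 4.2.* Assume $k\ge2$ and $B\ne\emptyset$. Isolating one blue vertex wins a district, which gives the ratio $k$.

Choose $U\subseteq B$ of size $t=\min\{|B|,\lfloor k/2\rfloor\}\ge w_{OPT}/3$. If $t<\kappa$, then $G-U$ is connected and we win $t$ districts. Otherwise every component of $G-U$ has at least $\kappa$ neighbors in $U$. Record $\kappa$ of them for each component.

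Let $j=\lfloor t(k/2n)^{1/\kappa}\rfloor$. Lemma 4.4 gives a set $S\subseteq U$ of size $j$ that contains at most $k/2$ recorded sets. A component of $G-S$ either meets $U\setminus S$, or is a component of $G-U$ whose recorded set lies in $S$. Therefore
$$|S|+\operatorname{comp}(G-S)\le j+(t-j)+k/2\le k.$$
So we can win $\max\{1,j\}\ge\frac16w_{OPT}\,(k/2n)^{1/\kappa}$ districts. ∎

### 4.2 Two Candidates and Arbitrary Enclaves

With enclaves and weights, singletons are no longer enough. A heavy blue vertex with $k$ light red leaves cannot be a singleton district, although it can win by keeping its leaves. We will show that for two candidates it suffices to consider a county together with some of its enclaves.

Fix a root $r\in V$. A *branch* of $v$ is a component of $G-v$ that does not contain $r$. Let $T(v)$ consist of $v$ and all its branches. These sets are the subtrees of the dominator tree of $G$. We need two facts about them.

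**(F1)** If $u$ lies in a branch $K$ of $v$, then $T(u)\subseteq K$. Indeed, $G-K$ is connected, contains $r$ and avoids $u$.

**(F2)** If $u\ne v$ and neither lies in a branch of the other, then $T(u)\cap T(v)=\emptyset$. Indeed, $T(u)$ is connected and avoids $v$. So it lies, with $u$, in the component of $G-v$ that contains $r$.

A *cap* with *apex* $v$ consists of $v$ and some of its branches. Its *price* is the number of branches of $v$ that it omits. A cap is connected, and only its apex has neighbors outside it.

The *margin* of a set is its blue weight minus its red weight. With two candidates, a district wins exactly when its margin is positive.

**Lemma 4.5.** *Take a partition into $k$ districts, with two candidates. One can choose a winning cap inside each winning district so that the prices sum to at most $k-1$. If a winning district avoids $r$, its cap has price at most $k-2$.*

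*Proof.* Let $D$ be a winning district. For $v\in D$, let $D_v$ consist of $v$ and all branches of $v$ that are contained in $D$.

Suppose $D_u$ and $D_v$ intersect, where $u\ne v$. By (F2), we may assume that $u$ lies in a branch $K$ of $v$. By (F1), $D_u\subseteq K$. So $K$ meets $D_v$, and hence $D_u\subseteq K\subseteq D_v$. It follows that the maximal sets $D_v$ partition $D$. Margins add, so one of these sets is winning. Choose it, and let $v$ be its apex.

To bound the prices, fix a spanning tree of the adjacency graph of the districts. Root it at the district containing $r$. Let $K$ be a branch omitted by $D_v$. It has a vertex outside $D$, and the district of that vertex lies within $K$. The root district does not lie within $K$. So some district $D'\subseteq K$ has a parent that is not contained in $K$. This parent is connected and meets $K\cup\{v\}$, so it contains $v$. Hence the parent is $D$.

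Thus each omitted branch contains a child of $D$. The price of $D_v$ is therefore at most the number of children of $D$ in a tree on $k$ nodes. Both bounds follow. ∎

The algorithm has two phases. It first packs many cheap winning caps. It then thins them until the rest of the graph has few components.

**Phase I: Packing.** Fix a price limit $p$.

> **Algorithm 2: Packing**
>
> Process the vertices $v$ in nondecreasing order of $|T(v)|$.
>
> 1. Omit each branch of $v$ that contains a selected cap. If there are more than $p$ such branches, skip $v$.
> 2. Omit further branches of negative margin, most negative first, until none remain or $p$ branches have been omitted in total.
> 3. If the resulting cap with apex $v$ is winning, select it.

**Lemma 4.6.** *Algorithm 2 finds a largest family of disjoint winning caps of price at most $p$.*

*Proof.* By (F1) and (F2), a cap selected before $v$ is processed either lies in a branch of $v$ or avoids $T(v)$. So the selected caps are disjoint.

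Let $f(Z)$ be the size of a largest such family with all its apexes in $Z$. We show by induction that the algorithm selects $f(T(v))$ caps with apexes in $T(v)$.

A branch $K$ of $v$ is the disjoint union of the maximal sets $T(u)$ with $u\in K$. Each cap with its apex in $K$ lies in one of these sets. So, by induction, the algorithm selects $f(K)$ caps in $K$.

A disjoint family has at most one cap with apex $v$. Hence $f(T(v))\le1+\sum_Kf(K)$. Equality requires a winning cap with apex $v$ and price at most $p$ that omits every branch with $f(K)>0$. Steps 1 and 2 maximize the margin subject to the last two conditions. So the algorithm selects such a cap whenever one exists. Taking $v=r$ completes the proof. ∎

**Phase II: Thinning.** We may assume that $w=w_{OPT}$ is known, since we can try every value and keep the best feasible result. Let
$$\beta=\max\{16,\,4\sqrt{n/k}\}.$$

**Lemma 4.7.** *A $(k,\lfloor w/\beta\rfloor)$-partition can be found in polynomial time.*

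*Proof.* Let $j=\lfloor w/\beta\rfloor$. We may assume $j\ge1$, so $k\ge w\ge16$. By Lemma 4.5 and Markov's inequality, there are $t=\lceil w/2\rceil$ disjoint winning caps of price at most $p=\lfloor2k/w\rfloor$. Find such caps $C_1,\dots,C_t$ using Lemma 4.6.

Let $G'=G-\bigcup_iC_i$. The neighbors of a component of $G'$ are apexes. For each component with at least two neighbors, record a pair of them. By Lemma 4.4, we can *keep* $j$ of the caps so that their apexes contain at most
$$n(j/t)^2\le4n/\beta^2\le k/4$$
recorded pairs.

Delete the kept caps from $G$. Each remaining component is of one of three kinds.

- It contains a cap that was not kept. There are at most $t-j$ of these.
- It is a component of $G'$ with at least two neighbors, all of them kept apexes. There are at most $k/4$ of these.
- It is a component of $G'$ whose only neighbor is a kept apex $v$. Then it contains $r$, or it is an omitted branch of $v$. There are at most $1+jp\le1+k/8$ of these.

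Together with the kept caps, this gives at most
$$t+\frac k4+\frac k8+1\le\frac{7k}8+\frac32\le k$$
districts. Apply Lemma 1.1. ∎

*Proof of Theorem 4.1.* Assume $k\ge2$ and $w\ge1$. We first show how to win one district. Run Algorithm 2 with $p=k-2$ for every choice of root. Some root lies outside a winning district of an optimal partition. So, by Lemmas 4.5 and 4.6, some run finds a winning cap. Deleting that cap leaves at most $p+1=k-1$ components, as required.

Combining this with Lemma 4.7, we win $\max\{1,\lfloor w/\beta\rfloor\}$ districts. The ratio is at most $\min\{k,2\beta\}$. ∎

## 5 Conclusion

Without enclaves, weighted planar gerrymandering has approximation threshold exactly 4. In general graphs with two candidates, the optimal exponent is $1/3$ whether or not there are enclaves.

Three questions remain. First, for $s\ge4$ our bounds on the planar threshold differ by one. Is the answer $s$? Second, we have no lower bounds to match the factors $5/2$ and $2$ in Theorem 2.5. What are the thresholds for unweighted 2-connected planar graphs and for weighted 3-connected planar graphs? Third, for large optima our lower bound approaches 4 only as the number of candidates grows. What is the threshold for maps without enclaves when there are exactly three candidates?

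## Ethics Statement

This is a theoretical study of how far computational hardness protects a map from manipulation. The model has no population constraints, and the algorithms are not designed to produce lawful districting plans.

## A Hardness Proofs for Planar Graphs

Both reductions start from the planar Steiner tree problem. We are given a connected plane graph $F$, a set $R$ of *terminals*, and an integer $l$ with $2\le|R|\le l\le|V(F)|$. We ask whether some tree in $F$ with at most $l$ vertices contains $R$.

This problem is NP-hard because connected vertex cover is NP-hard in planar graphs [7]. To see this, subdivide each edge of a connected vertex cover instance and let $R$ be the set of new vertices. A connected cover of size at most $j$ then corresponds to a tree with at most $|R|+j$ vertices that contains $R$.

Given $(F,R,l)$, set $p=2l-1-|R|$ and build a graph $Q$ as follows.

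- Subdivide each edge of $F$ once, obtaining $F'$.
- In each face, add a *face vertex* adjacent to all vertices of $F'$ on that face.
- Choose a terminal $u$ and a face vertex $f$ adjacent to it. Add the poles $x,y$ and the edges $xu$ and $yf$.

**Lemma A.1.** *The graph $Q+xy$ is planar and 2-connected. Moreover:*

1. *For a yes-instance, there is a connected set $Z\subseteq V(F')$, consisting of $R$ and exactly $p$ other vertices, such that $V(Q)\setminus(Z\cup\{x\})$ is connected.*
2. *If some connected set $Z\subseteq V(F')$ consists of $R$ and at most $p$ other vertices, then we have a yes-instance.*

*Proof.* The graph $Q-\{x,y\}$ is planar. We check that it stays connected when any one vertex is deleted.

- If a face vertex is deleted, then $F'$ is still connected and is adjacent to every other face vertex.
- If a vertex of $F$ is deleted, then the face and subdivision vertices still form a connected set, because the dual of $F$ is connected. This set is adjacent to every other vertex of $F$.
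- If a subdivision vertex is deleted, then its two neighbors in $F'$ are still joined through a face vertex, and every face vertex still has a neighbor in $F$.

The path $u,x,y,f$ can be drawn beside the edge $uf$. Adding it preserves planarity and 2-connectivity.

For (1), extend the tree to exactly $l$ vertices. Let $Z$ be the $2l-1$ vertices of its subdivision. A tree has no cycle, so the duals of the remaining edges of $F$ connect all the faces. Hence the face vertices and the subdivision vertices outside $Z$ form a connected set. The pole $y$ and all vertices of $F$ outside $Z$ are adjacent to this set.

For (2), suppose $Z$ contains $j$ vertices of $F$. They induce a connected subgraph of $F$ containing $R$. To connect them, $Z$ needs at least $j-1$ subdivision vertices. So $2j-1\le|Z|\le2l-1$. ∎

*Proof of Lemma 3.3(2).* Let $N=|V(F')|$ and $A=N|R|+p$. Assign preliminary weights: $N$ to each terminal, $1$ to each other vertex of $F'$, and $2A$ to each face vertex. Let $\Sigma\ge2A$ be their total. Now add $\Sigma-2A$ to the weight of $u$. The final total is $2W$, where $W=\Sigma-A$.

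In any split, the side of $x$ has the form $Z\cup\{x\}$, where $Z$ is connected and contains $u$. It has weight $W$ exactly when $Z$ has preliminary weight $A$. Such a set $Z$ contains no face vertex. It contains every terminal, because the other vertices of $F'$ weigh less than $N$ in total. So it consists of $R$ and exactly $p$ other vertices of $F'$, and Lemma A.1(2) applies.

Conversely, for a yes-instance, the set $Z$ of Lemma A.1(1) gives a split. ∎

*Proof of Theorem 3.5.* Take $q=k-1$ copies of $Q+xy$, glued along the edge $xy$. Let $P=|R|(p+1)$.

- Each terminal is blue and has weight $p+1$.
- Each other vertex of $F'$ is red and has weight $|R|$.
- The poles and the face vertices are red and have weight $qP$.
- Each terminal receives $s-1$ new leaves. Each leaf has weight $P-1$ and a color of its own.

The resulting graph $G$ is planar. Without the leaves it is 2-connected, so $s(G)=s$.

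For a yes-instance, take in each copy the set $Z$ of Lemma A.1(1), together with its leaves. This district has blue weight $P$, red weight $p|R|<P$, and weight at most $P-1$ in every other color. So it wins. All remaining vertices form one more district, and hence $w_{OPT}\ge k-1$.

Now take a no-instance. A winning district avoids the poles and the face vertices, so it lies in one copy of $F'$ with its leaves. If it contained a leaf, it would need blue weight at least $P$. It would then contain all terminals of that copy and at most $p$ red vertices, contradicting Lemma A.1(2).

So each winning district contains a terminal whose $s-1$ leaves are all losing singleton districts. Therefore $s\cdot w_{OPT}\le k$. ∎

## B The Hardness Proof for General Graphs

*Proof of Theorem 4.3.* We use the theorem of Håstad [8], as derandomized by Zuckerman [13]. For each $0<\delta<1/2$, it is NP-hard to distinguish $N$-vertex graphs $F$ with $\alpha(F)\ge N^{1-\delta}$ from those with $\alpha(F)\le N^\delta$. We may assume that $N>\kappa$ and that $F$ has an edge. The positive integers $q$ and $M$ will be chosen at the end.

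Take $q$ copies of $V(F)$. Color all $qN$ vertices blue and join them into one clique. Call a $\kappa$-subset of a copy *bad* if it contains an edge of $F$. For each bad set, add $M$ red vertices adjacent exactly to that set. Attach further red vertices to one fixed bad set until there are $qMN^\kappa$ red vertices in total. Set $k=qN$.

The graph is $\kappa$-connected, since each red vertex has $\kappa$ neighbors in the clique. Also $n/k=\Theta(MN^{\kappa-1})$.

Suppose $\alpha(F)\ge N^{1-\delta}$. In each copy, make the vertices of a maximum independent set singleton districts. The remaining blue vertices form a nonempty clique, and every red vertex has a neighbor in it. So the rest of the graph is one district, and
$$w_{OPT}\ge qN^{1-\delta}.$$

Suppose instead that $\alpha=\alpha(F)\le N^\delta$. Let $J$ be the set of blue vertices in the winning districts of an optimal partition. Then $w_{OPT}\le|J|$.

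A red vertex whose neighbors all lie in $J$ is either a singleton district or a member of a winning district. There are at most $k$ red vertices of the first kind. There are at most $|J|\le k$ of the second kind. Hence $J$ contains at most $2k/M$ bad sets.

Let $j_i$ be the number of vertices of $J$ in copy $i$. Call the copy *large* if $j_i\ge2\alpha+\kappa$. By Turán's theorem, in a large copy these vertices span at least
$$\frac{j_i}2\Big(\frac{j_i}\alpha-1\Big)\ge\frac1{2\alpha}\binom{j_i}2$$
edges of $F$. A random pair inside a random $\kappa$-subset is a uniformly random pair. So at least a $1/(2\alpha)$ fraction of the $\kappa$-subsets of these vertices are bad. Since $\binom{j_i}{\kappa}\ge(j_i/\kappa)^\kappa$, we obtain
$$\sum_{i\text{ large}}\frac{(j_i/\kappa)^\kappa}{2\alpha}\le\frac{2qN}M.$$
The power mean inequality now gives
$$w_{OPT}\le q(2\alpha+\kappa)+q\kappa\Big(\frac{4\alpha N}M\Big)^{1/\kappa}
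=O\Big(qN^\delta\max\big\{1,(N/M)^{1/\kappa}\big\}\Big).$$
The ratio between the two cases is therefore
$$\Omega\Big(N^{-2\delta}\min\big\{N,(MN^{\kappa-1})^{1/\kappa}\big\}\Big).\tag{2}$$

It remains to choose the parameters.

- If $\gamma\le1/\kappa$, take $q=1$ and $M=\lceil N^{1/\gamma-\kappa}\rceil$. Then $k=N$, so the minimum in (2) is $\Theta(\min\{k,(n/k)^{1/\kappa}\})$.
- If $\gamma>1/\kappa$, take $M=1$ and $q=\lceil N^{(\gamma\kappa-1)/(1-\gamma)}\rceil$. Then the minimum in (2) is $\Theta((n/k)^{1/\kappa})$.

In both cases $n$ is polynomial in $N$, and $k=\Theta(n^\gamma)$. Since $N\le n$, the ratio (2) is $\Omega(n^{\theta-2\delta})$. Taking $\delta=\epsilon/3$ completes the proof. ∎
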